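\documentclass{llncs}
\usepackage{amssymb, amsmath, amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\pagestyle{headings}
\mainmatter
\title{Optimal Length Normalisation under the Word Mover's Distance in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Length Normalisation}
\institute{}
\maketitle

\begin{abstract}
Word-by-word obfuscation satisfies generalised differential privacy for the Word Mover's Distance, but only among documents of equal length. To cover all lengths one can first replace the document by a bag of exactly $m$ vectors. This multiplies the privacy parameter by at most the \emph{stretch} of the replacement, its Lipschitz constant under an almost sure coupling. Resampling, the method proposed so far, has infinite stretch. In this paper we determine the best stretch for words in $[0,1]^k$, with $k\ge2$ fixed. A deterministic or public-coin method with error $\eta$ has stretch $\Omega(\log(1/\eta))$, and at the optimal error order $m^{-1/k}$ its best stretch is $\Theta(\log m)$. Secret real-valued coins remove the logarithm: for every $\gamma>0$ we achieve stretch $1+\gamma$ with error $O_{k,\gamma}(m^{-1/k})$. For $N$ words in any dimension we achieve stretch $1$ with error $O(N^2/m)$ times the diameter. These constructions extend any fixed-length mechanism that accepts arbitrary vectors to documents of all lengths, with pure privacy.
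\keywords{generalised differential privacy, word mover's distance, Lipschitz quantisation, dithering}
\end{abstract}

\section{Introduction}

An anonymous text can often be traced to its author by a classifier trained on other writing. Generalised differential privacy~\cite{CABP} offers a defence that does not depend on what the classifier has seen. Fernandes, Dras and McIver~\cite{FDM18} applied it to bags of words under the Word Mover's Distance $d_W$~\cite{KSKW}. They call a mechanism $M$ $\epsilon$-document-indistinguishable if
\begin{equation}\label{eq:di}
 M(x)(Z)\le e^{\epsilon d_W(x,x')}M(x')(Z)
\end{equation}
for all documents $x,x'$ and all sets $Z$ of outputs. Their main theorem obtains such a guarantee by perturbing each word independently.

The definition compares documents of any two lengths. The theorem, however, rests on matching whole words and holds only for equal lengths, as the later version~\cite{FDM19} makes explicit. The remedy in~\cite{FDM18}, taken from~\cite{WK}, is to resample a fixed number of words from the document. Imola, Roy Chowdhury and Chaudhuri~\cite{IRC} analysed resampling as a general reduction. Their guarantee is weaker than~\eqref{eq:di}: it has an additive term $\delta$, and it stops improving once the documents are closer than a fixed threshold. For~\eqref{eq:di} itself resampling can inflate $\epsilon$ exponentially, and we know of no earlier reduction that loses only a constant factor for every $\epsilon$.

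In this paper we ask how well the length of a document can be fixed by \emph{any} method. A \emph{normaliser} replaces a document by $m$ vectors. Its \emph{error} is how far it moves the document, and its \emph{stretch} is a Lipschitz constant which bounds the factor lost in $\epsilon$. For words in $[0,1]^k$, with $k\ge2$ fixed, the least possible error has order $m^{-1/k}$. We show that the best stretch at this order of error is
\[
\begin{array}{ll}
 \Theta(\log m) & \quad\text{with no coins, or with public coins,}\\[2pt]
 \text{arbitrarily close to }1 & \quad\text{with secret real-valued coins.}
\end{array}
\]
Accepting a larger error does not avoid the lower bound, which is $\Omega(\log(1/\eta))$ at error $\eta$ whatever the value of $m$. With the secret-coin normaliser in place of resampling, the mechanism of~\cite{FDM18} satisfies~\eqref{eq:di} for all lengths, and in fixed dimension its error attains the optimal rate for the cube found in~\cite{BSV}.

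\section{Problem Description}

A word-by-word mechanism reveals the length of its input. Two documents of different lengths can be arbitrarily close in $d_W$, so the length has to be removed before the mechanism runs.

\subsection{Model}

We consider an author who holds a mechanism $M$ that is private on bags of $m$ vectors, and a document $x$ of arbitrary length. The author computes a bag $Q(x)$ of $m$ vectors and publishes $M(Q(x))$. We want $Q(x)$ to be close to $x$, and we want a single $Q$ to preserve the guarantee of every $M$.

The first requirement alone is the problem of equal-weight quantisation, for which error $O(m^{-1/k})$ is known~\cite{Che}. For the second we ask that $Q(x)$ and $Q(x')$ can be coupled so that their distance is \emph{always} at most $L\,d_W(x,x')$. Such worst-case couplings are also used in~\cite{KM} to pass privacy from points to distributions.

The vectors in $Q(x)$ need not be words, and this freedom is necessary. Bags of length $m$ over a finite vocabulary are a positive distance apart, so if $Q$ produced only these, sufficiently close documents would have identical output laws. Chaining through mixtures of two documents would then show that $Q$ ignores its input. The Laplace mechanism of~\cite{FDM18} accepts arbitrary vectors, and returns to the vocabulary only in its last step.

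\subsection{The Cost of Resampling}

By the preceding argument, resampling has no finite $L$. The loss of privacy is real. Take words $v,v'$ at distance $\Delta$. Let $x$ consist of $v$ alone, and let $x'$ have a fraction $\zeta$ of $v'$ and otherwise consist of $v$, so that $d_W(x,x')=\zeta\Delta$. Resample $m$ words, and add to each a noise vector with density proportional to $e^{-\alpha|z|}$. The ratio of the two output densities at $(v',\dots,v')$ is $(1+\zeta(e^{\alpha\Delta}-1))^m$. Letting $\zeta\to0$, we see that the noisy vectors satisfy~\eqref{eq:di} only if
\[
 \epsilon\ \ge\ \alpha m\cdot\frac{e^{\alpha\Delta}-1}{\alpha\Delta},
\]
whereas $\epsilon=\alpha m$ suffices at fixed length. The loss is exponential in $\alpha\Delta$, which must be large if the noise is to be small relative to the vocabulary.

\section{Preliminaries}

We identify words with their embeddings in $\mathbb R^k$ and write $|\cdot|$ for the Euclidean norm. A \emph{document} over $\mathcal V\subseteq\mathbb R^k$ is a non-empty finite bag of points of $\mathcal V$. We regard a bag of length $m$ as a non-negative integer-valued measure of mass $m$, and write $\mu_x$ for the document $x$ scaled to mass $1$.

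For a finitely supported signed measure $\sigma$ of mass zero, $\|\sigma\|$ is the least cost of transporting its negative part to its positive part. This is a norm, equal to the maximum of $\int g\,d\sigma$ over $1$-Lipschitz functions $g$. The Word Mover's Distance is $d_W(x,x')=\|\mu_x-\mu_{x'}\|$. For two bags of length $m$, the quantity $m\,d_W$ is the cost of a cheapest perfect matching.

Let $K_\alpha$ be the Laplace mechanism, which adds noise with density proportional to $e^{-\alpha|z|}$, and let $K^*_\alpha$ apply it independently to each vector of a bag. On bags of length $m$, the mechanism $K_\alpha^*$ satisfies~\eqref{eq:di} with $\epsilon=\alpha m$~\cite[Theorem~1 and Corollary~2]{FDM19}. (The factor $m$ is missing from the statement in~\cite{FDM18}.)

\begin{definition}{(Normaliser)}
A \emph{normaliser} of length $m$ on $\mathcal V$ is a randomised map $Q$ from documents over $\mathcal V$ to bags of $m$ points of $\mathbb R^k$. It has \emph{error} $\eta$ if $\mathbb E\,d_W(x,Q(x))\le\eta$ for every $x$. It has \emph{stretch} $L$ if for all $x,x'$ there is a coupling of $Q(x)$ and $Q(x')$ under which
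\[
 d_W(Q(x),Q(x'))\le L\,d_W(x,x')\quad\text{almost surely.}
\]
It is \emph{public-coin with stretch $L$} if it is a random choice, independent of the input, among deterministic normalisers of stretch $L$.
\end{definition}

The next lemma shows that stretch bounds the loss of privacy, and that for deterministic normalisers it measures the loss exactly.

\begin{lemma}\label{lem:reduction}
Let $Q$ be a normaliser of length $m$.
\begin{enumerate}
\item[(a)] If $Q$ has stretch $L$ and $M$ satisfies~\eqref{eq:di} on bags of $m$ vectors, then $M\circ Q$ is $L\epsilon$-document-indistinguishable on documents of all lengths.
\item[(b)] If $Q$ is deterministic and $K^*_\alpha\circ Q$ is $L\alpha m$-document-indistinguishable for every $\alpha>0$, then $Q$ has stretch $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply~\eqref{eq:di} to the coupled bags and take expectations. For (b), list the output in random order and evaluate its density, which is continuous, at a listing of $Q(x)$. Let $c$ be the normalising constant of the noise. The density is at least $c^m/m!$ on input $x$, and at most $c^me^{-\alpha m\,d_W(Q(x),Q(x'))}$ on input $x'$. Hence
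\[
 d_W(Q(x),Q(x'))\le L\,d_W(x,x')+\frac{\ln m!}{\alpha m},
\]
and we let $\alpha\to\infty$.\qed
\end{proof}

\section{Normalisation Using Flows}

We first explain how a real-valued flow encodes a bag, and how a random cycle hides the route the flow takes. We then give the normalisers and the lower bound.

\subsection{From Flows to Bags}

Let $G$ be a finite graph with a root $o$, whose vertices have locations in $\mathbb R^k$. Distinct vertices may share a location. Each edge $e$ is oriented from $e^-$ to $e^+$ and has Euclidean length $|e|$, and we write $e(\theta)=(1-\theta)e^-+\theta e^+$. A \emph{flow} $f$ assigns a real number to each edge. We set
\[
 \partial f=\sum_e f_e(\delta_{e^+}-\delta_{e^-}),\qquad \cost(f)=\sum_e|f_e|\,|e|,
\]
and call $f$ a \emph{cycle} if $\partial f$ vanishes at every vertex. A walk is regarded as a unit flow. With $\{\cdot\}$ denoting the fractional part, define
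\[
 X(f)=m\delta_o+\sum_e\Big(\lfloor f_e\rfloor(\delta_{e^+}-\delta_{e^-})+\delta_{e(\{f_e\})}-\delta_{e^-}\Big).
\]
Thus $\lfloor f_e\rfloor$ points cross the edge $e$, and one more point goes part of the way. The result is an integer-valued signed measure on $\mathbb R^k$ of mass $m$.

\begin{lemma}\label{lem:flow}
Let $f,f'$ be flows and let $\nu=m\delta_o+\partial f$.
\begin{enumerate}
\item[(a)] $\|X(f)-X(f')\|\le\cost(f-f')$ and $\|X(f)-\nu\|\le\sum_e|e|$.
\item[(b)] $X(f+z)=X(f)$ for every integer-valued cycle $z$.
\item[(c)] Suppose that $\nu\ge0$, and that each vertex $v$ either has $\nu(v)\ge\deg v$ or meets at most one edge with non-integer flow. Then $X(f)$ is a bag.
\end{enumerate}
\end{lemma}

\begin{proof}
As $f_e$ runs through an interval $[j,j+1]$, the term for $e$ moves one unit mass along $e$ at speed $|e|$, and the term is continuous at integers. This gives the first bound in (a). Adding an integer flow $z$ adds $\partial z$ to $X(f)$, which gives (b). Finally,
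\[
 X(f)=\nu+\sum_{e:\,f_e\notin\mathbb Z}\Big(\delta_{e(\{f_e\})}-\{f_e\}\delta_{e^+}-(1-\{f_e\})\delta_{e^-}\Big),
\]
which gives the second bound in (a). Once the points $e(\{f_e\})$ in this sum are set aside, the mass at a vertex $v$ is an integer. It equals $\nu(v)$ minus a number in $(0,1)$ for each non-integer edge at $v$. Under either condition in (c) it exceeds $-1$, so it is non-negative.\qed
\end{proof}

Now fix integer cycles $z_e$, indexed by some of the edges. Given \emph{amplitudes} $a_e\in[0,1]$, define the \emph{dithered} measure
\[
 X(f,a)=X\Big(f+\sum_e a_e\theta_ez_e\Big),\qquad \theta_e\text{ independent and uniform on }[0,1).
\]
Dithering is a classical device in signal quantisation~\cite{Sch}. The relation between points on a metric graph and flows modulo integer cycles is familiar from the theory of tropical Jacobians~\cite{MZ,ABKS}. Combining the two lets us choose the route of a change after seeing both documents.

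\begin{lemma}\label{lem:dither}
Suppose that $f'-f-g$ is a real linear combination of cycles $z_e$ with $a_e=1$. Then for any amplitudes $a'$ there is a coupling under which, surely,
\[
 \|X(f,a)-X(f',a')\|\le\cost(g)+\sum_e|a_e-a'_e|\cost(z_e).
\]
\end{lemma}

\begin{proof}
Write $f'-f-g=\sum_e\kappa_ez_e$, with $\kappa_e=0$ unless $a_e=1$. The variables $\theta'_e=\{\theta_e-\kappa_e\}$ are independent and uniform, and we use them for $X(f',a')$. The flows $f'+\sum a_e\theta'_ez_e$ and $f+\sum a_e\theta_ez_e+g$ differ by an integer cycle, so they have the same image under $X$. Apply Lemma~\ref{lem:flow}(a) once to remove $g$ and once to replace $a$ by $a'$.\qed
\end{proof}

\subsubsection{Example}
Take the words $v=$ `doctor', $v'=$ `nurse' and a distant root $o=$ `guitar', and let $f$ send mass from $o$ directly to the other two. If a mass $\zeta$ changes from `doctor' to `nurse', then $X(f)$ responds by moving points along both long edges. Now add $\theta$ times the cycle $o\to v\to v'\to o$. As $\theta$ increases by $1$, the points in transit take each other's places and the bag returns to its starting state. Replacing $\theta$ by $\theta+\zeta$ therefore leaves the output law unchanged. It also cancels the movement on the long edges, leaving a movement of $\zeta|v-v'|$ on the short one.

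\subsection{Optimal Normalisers}

The example extends at once to a finite vocabulary in any dimension.

\begin{theorem}\label{thm:finite}
Let $\mathcal V\subset\mathbb R^k$ have $N$ words and diameter $\Delta$. For every $m\ge N^2$ there is a normaliser of length $m$ on $\mathcal V$ with stretch $1$ and error $2N^2\Delta/m$.
\end{theorem}

\begin{proof}
Let $G$ be the complete graph on $\mathcal V$, with any root $o$. For each edge $e$ that avoids $o$, let $z_e$ be the triangle through $e$ and $o$, and put $a_e=1$. These triangles span all cycles. Set
\[
 \nu_x=\big(m-N(N-1)\big)\mu_x+(N-1)\sum_{v\in\mathcal V}\delta_v,
\]
let $f_x$ send $\nu_x(v)$ from $o$ to each $v\ne o$, and put $Q(x)=X(f_x,a)$. This is a bag by Lemma~\ref{lem:flow}(c). Its distance from $m\mu_x$ is at most $\binom N2\Delta+N(N-1)\Delta$. An optimal transport from $\nu_x$ to $\nu_{x'}$ is a flow $g$ of cost at most $m\,d_W(x,x')$, and $f_{x'}-f_x-g$ is a cycle. Lemma~\ref{lem:dither} gives stretch $1$.\qed
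\end{proof}

This construction places spare points at every word, including words far from the document, and they dominate its error. Our main construction avoids that cost.

\begin{theorem}\label{thm:cube}
Let $k\ge2$ and $m\ge2$. On $\mathcal V=[0,1]^k$ there are normalisers of length $m$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\gamma>0$, one with stretch $1+\gamma$ and error $O_{k,\gamma}(m^{-1/k})$.
\item[(b)] A deterministic one with stretch $O_k(\log m)$ and error $O_k(m^{-1/k})$.
\end{enumerate}
The error bound in (a) holds for every outcome of the coins.
\end{theorem}

\subsubsection{Proof Sketch}
We pass the mass of the document down a hierarchy of grids. In each region, the first mass to arrive pays for the spare points, the next raises the amplitudes from $0$ to $1$, and only the surplus descends to the finer grid. Spare points therefore appear only near the document, and a word that moves always finds fully dithered edges around it. The movement also disturbs the allocation at each level. Making the regions much wider than the grid spacing renders these disturbances small and summable. Without dithering each level contributes a constant to the stretch, as in the hierarchical embeddings of~\cite{Cha,IT}. The full proof is in Appendix~\ref{app:cube}.

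\medskip
Neither the order of the error nor the constant $1$ in (a) can be improved. Any $m$ balls of radius $\frac12(2m)^{-1/k}$ cover at most half of the cube, so documents approaching the uniform distribution force error at least $\frac14(2m)^{-1/k}$. Two one-word documents at distance $1$ show that error $\eta$ forces stretch at least $1-2\eta$. The constants in our construction are at least exponential in $k$, so Theorem~\ref{thm:cube} is a statement about fixed dimension.

\subsection{Lower Bound for Public Coins}

We now show that the logarithm in Theorem~\ref{thm:cube}(b) is necessary, even for a planar vocabulary and a single input length. Let $\mathcal V_h=\{(i/h,j/h,0,\dots,0):0\le i,j<h\}$, where $i,j$ and $h\ge2$ are integers.

\begin{theorem}\label{thm:lower}
Let $k\ge2$ and $n\ge150h^4m$. Suppose that a normaliser of length $m$, defined on the $n$-word documents over $\mathcal V_h$, has error $h^{-3}$ and is public-coin with stretch $L$. Then
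\[
 L\ge\frac{\ln h-4}{17}.
\]
\end{theorem}

\subsubsection{Proof Sketch}
We add one marked word to a random background document and move it from a corner of the grid to a point $v$. We test the output against a logarithmic potential centred at $v$. Accuracy forces the average response to be of order $(\ln h)/n$. On the other hand, the horizontal derivative of the potential has bounded sum along every column of centres, and the vertical derivative has bounded sum along every row. Summing by parts in these two directions bounds the average response by $17L/n$. The full proof is in Appendix~\ref{app:lower}.

\begin{corollary}\label{cor:lower}
Let $Q$ be a normaliser on $[0,1]^k$, $k\ge2$, with error $\eta$. Suppose that $Q$ is public-coin with stretch $L$, or that it has stretch $L$ and uses a bounded number of fair coin flips. Then $L\ge\frac1{51}\ln(1/\eta)-1$.
\end{corollary}

\begin{proof}
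The bound is trivial for $\eta>1/8$. Otherwise, in the first case, take $h=\lfloor\eta^{-1/3}\rfloor$. If $Q$ uses $b$ flips, the union of its $2^b$ outputs is a deterministic normaliser whose output measure is $\mathbb E\mu_{Q(x)}$. By convexity of the norm it has stretch $L$ and error $\eta$, so the first case applies.\qed
\end{proof}

With Theorem~\ref{thm:cube}(b), this shows that the best public-coin stretch at error $O_k(m^{-1/k})$ is $\Theta_k(\log m)$. The lower bound concerns general reductions in the sense of Lemma~\ref{lem:reduction}. It does not exclude a better analysis of one particular mechanism at one noise level.

The closest earlier bounds concern embedding the planar Earth Mover's Distance in $L_1$. For the $h\times h$ grid, Naor and Schechtman~\cite{NS} proved distortion $\Omega(\sqrt{\log h})$, and Gartland and Ostrovskii~\cite{GO} proved the sharp $\Omega(\log h)$. The phenomena are related, since small movements of a bag are measured by a sum of lengths, and our averaging step plays the part of their reduction to linear maps. A normaliser is neither injective nor $L_1$-valued, however, and our proof does not use those theorems. For finite sets under the Hausdorff metric, lower bounds on Lipschitz retractions appear in~\cite{AK}.

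\section{Privacy Mechanism}

Algorithm~\ref{alg} is the mechanism of~\cite{FDM18}, with a normaliser in place of resampling.

\begin{algorithm}
\caption{\small Obfuscation for Documents of Any Length}\label{alg}
\small
\begin{algorithmic}
\REQUIRE $\epsilon$, finite vocabulary $\mathcal V$, normaliser $Q$ of length $m$ and stretch $L$, document $x$
\STATE $\alpha=\epsilon/(Lm)$
\STATE draw $Q(x)$, keeping the coins secret
\FOR{$p$ in $Q(x)$}
\STATE draw $z$ from $K_\alpha(p)$
\STATE add the word of $\mathcal V$ nearest to $z$ to the output bag
\ENDFOR
\RETURN the output bag
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mech}
Algorithm~\ref{alg} is $\epsilon$-document-indistinguishable on all documents over $\mathcal V$. If $Q$ has error $\eta$, the expected distance between input and output is at most $2\eta+2kLm/\epsilon$. For $\mathcal V\subset[0,1]^k$, $k\ge2$ and $\epsilon>1$, this can be made $O_k(\epsilon^{-1/(k+1)})$.
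\end{theorem}

\begin{proof}
Privacy follows from Lemma~\ref{lem:reduction}(a), as taking nearest words is post-processing. The length of the noise has a Gamma distribution with mean $k/\alpha$, so the noisy bag is within $\eta+k/\alpha$ of $x$ in expectation. Replacing a vector by its nearest word at most doubles its distance to each word of $\mathcal V$, and hence at most doubles $d_W$. For the last claim use Theorem~\ref{thm:cube}(a) with $\gamma=1$ and $m=\lceil\epsilon^{k/(k+1)}\rceil$.\qed
\end{proof}

The rate $\epsilon^{-1/(k+1)}$ is due to Boedihardjo, Strohmer and Vershynin~\cite{BSV}, who proved it optimal for probability measures on the cube and attained it with an exponential mechanism over a net of measures. Theorem~\ref{thm:mech} shows that word-by-word Laplace noise attains it too. Appendix~\ref{app:opt} transfers their lower bound to documents over a fine grid.

\appendix

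\section{Proofs Omitted from Section 4}

\subsection{Proof of Theorem~\ref{thm:cube}}\label{app:cube}

Fix integers $R\ge1$ and $A\ge4R$. Throughout, $C$ denotes a constant that may depend on $k$ and $R$ but not on $A$ or $m$. Put
\[
 r=m^{-1/k},\qquad s_t=4^tr,\qquad \beta_t=\frac1{A(t+1)^2},\qquad S_t=\frac{s_t}{\beta_t},
\]
and let $T$ be the least integer with $s_T\ge1$. Then $T=O(\log m)$ and
\[
 \tfrac14\le s_{T-1}<1,\qquad 4Rs_t\le S_t,\qquad 4S_t\le S_{t+1},\qquad \sum_t\beta_t\le 2/A.
\]
We may assume that $m$ is large in terms of $k,R,A$, since for bounded $m$ a constant output suffices. The letters $p,q$ denote points of the cube, and $\lfloor\cdot\rfloor_t$ rounds each coordinate down to a multiple of $s_t$.

\subsubsection{The Graph}
For $0\le t<T$, a \emph{window} of level $t$ is a point $w\in S_t\mathbb Z^k$ for which
\[
 \varphi_w(p)=\prod_{j=1}^k\big(1-|p_j-w_j|/S_t\big)_+
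\]
is not identically zero on the cube. Summing over the windows of level $t$, we have $\sum_w\varphi_w(p)=1$ and $\sum_w|\varphi_w(p)-\varphi_w(q)|\le C|p-q|/S_t$. The \emph{box} of $w$ is
\[
 B_w=\{v\in s_t\mathbb Z^k:|v-w|_\infty\le2S_t\},\qquad |B_w|=(4/\beta_t+1)^k.
\]
The vertices of level $t$ are the points of these boxes. Vertices and windows of different levels are regarded as distinct. Level $T$ consists of the root $o$, located at the origin.

A vertex $v$ of level $t$ has \emph{parent} $\hat v=\lfloor v\rfloor_{t+1}$ if $t<T-1$, and $\hat v=o$ if $t=T-1$. For windows $w,w'$ of levels $t$ and $t+1<T$,
\begin{equation}\label{eq:nest}
 \varphi_w(p)\varphi_{w'}(p)>0\text{ for some }p\quad\Longrightarrow\quad \hat v\in B_{w'}\text{ for all }v\in B_w,
\end{equation}
because $|\hat v-w'|_\infty\le s_{t+1}+3S_t+S_{t+1}\le2S_{t+1}$. Every $w$ has such a $w'$, so parents are vertices.

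A \emph{tree edge} joins each vertex to its parent. A \emph{horizontal edge} joins two vertices of level $t$ if they lie in a common box and differ by at most $3Rs_t$ in each coordinate. Every vertex other than $o$ has degree at most $D=(6R+1)^k+4^k+1$. There are at most $(2+1/S_t)^k$ windows of level $t$, so the sum $N_t$ of the sizes of their boxes satisfies
\begin{equation}\label{eq:count}
 N_t\le(2+1/S_t)^k(5/\beta_t)^k\le C(\beta_t^{-k}+s_t^{-k}).
\end{equation}
In particular $\deg o\le N_{T-1}\le C(AT^2)^k<m$.

Let $e=vv'$ be a horizontal edge of level $t$. Its parents $\hat v,\hat v'$ are equal or horizontally adjacent, by~\eqref{eq:nest} and $3Rs_t+s_{t+1}\le3Rs_{t+1}$. Let $z_e$ be the cycle $v\to v'\to\hat v'\to\hat v\to v$. If the parents differ we call $\hat v\hat v'$ the \emph{upper edge} of $z_e$. We have $\cost(z_e)\le CS_t$, where for $t=T-1$ we use $S_{T-1}\ge1$.

\subsubsection{Rounding a Word}
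For $t<T$ let $\Phi_t(p)$ be the law of $\lfloor p+\xi\rfloor_t$, with $\xi$ uniform on $[0,Rs_t]^k$. Let $\Phi_T(p)=\delta_o$. For $t<T$, each point in the support of $\Phi_t(p)$ has $j$th coordinate in $(p_j-s_t,p_j+Rs_t]$. Hence, for a window $w$ of level $t$,
\begin{equation}\label{eq:supp}
 \varphi_w(p)>0\text{ and }|q-p|\le r\quad\Longrightarrow\quad \operatorname{supp}\Phi_t(q)\subseteq B_w.
\end{equation}
Writing $\|\cdot\|_1$ for the sum of absolute values, we also have
\begin{equation}\label{eq:phi}
 \|\Phi_t(p)-\Phi_t(q)\|_1\le\frac{2\sqrt k\,|p-q|}{Rs_t},\qquad
 \|\Phi_t(p)-\Phi_t(q)\|\le\Big(1+\frac{2k}R\Big)|p-q|.
\end{equation}
The first bound holds already for the $L_1$ distance between the densities of $p+\xi$ and $q+\xi$. For the second, let $g$ be $1$-Lipschitz and write $g(\lfloor z\rfloor_t)=g(z)+g_1(z)$, so that $|g_1|\le\sqrt k\,s_t$. The means of $g$ under the two densities differ by at most $|p-q|$, and those of $g_1$ by at most $2k|p-q|/R$.

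For vertices $v'$ and $v$ of levels $t+1$ and $t$, let $P(v',v)$ be the walk that goes from $v'$ to $\hat v$ in lattice steps, correcting the coordinates in order, and then descends to $v$. Its horizontal part stays in any box containing $v'$ and $\hat v$, and is empty if $t=T-1$. Let $U_w$ be uniform on $B_w$. For a window $w$ of level $t$ define the flows
\begin{align*}
 F_t(q)&=\sum_{v',v}\Phi_{t+1}(q)(v')\,\Phi_t(q)(v)\,P(v',v),\\
 F_w(q)&=\sum_{v',v}\Phi_{t+1}(q)(v')\,U_w(v)\,P(v',v).
\end{align*}
We use $F_w(q)$ only when $|q-p|\le r$ for some $p$ with $\varphi_w(p)>0$. For such $p,q,w$, statements~\eqref{eq:nest} and~\eqref{eq:supp} show that both flows are well defined and have the following property.
\begin{itemize}
\item[(H)] If $t<T-1$ and $w'$ is any window of level $t+1$ with $\varphi_{w'}(p)>0$, then all horizontal edges of $F_t(q)$ and $F_w(q)$ lie in $B_{w'}$.
\end{itemize}
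Each walk in $F_t(q)$ has cost at most $Cs_t$, and each walk in $F_w(q)$ has cost at most $CS_t$. For $t=T-1$ this uses $s_{T-1}\ge\frac14$.

\subsubsection{The Normaliser}
We define $Q$ on every finitely supported probability measure $\mu$ on the cube. Write $(m-\deg o)\mu=\sum_iu_i\delta_{p_i}$ with $u_i>0$, where $p_i$ now denotes the $i$th atom and repeated atoms are allowed. Put $\tau_t=D|B_w|/\beta_t$ for $w$ of level $t$. Starting from $u_i^T=u_i$, define for $t=T-1,\dots,0$ and for windows $w$ of level $t$
\begin{align*}
 y_{w,i}&=\varphi_w(p_i)\,u_i^{t+1}, & M_w&=\sum_iy_{w,i},\\
 u_i^t&=\sum_w\Big(1-\frac{2\tau_t}{M_w}\Big)_+y_{w,i}, & b_{w,i}&=\beta_t\min\Big(1,\frac{\tau_t}{M_w}\Big)y_{w,i}.
\end{align*}
Terms with $M_w=0$ are zero. Here $u_i^t$ is the mass of atom $i$ that descends to level $t$, and $b_{w,i}$ is its contribution to the spare points of $w$. The mass that stays at level $t+1$ is
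\begin{equation}\label{eq:stay}
 \rho_i^{t+1}=u_i^{t+1}-u_i^t-\sum_wb_{w,i}=\sum_w\Big(\min\Big(1,\frac{2\tau_t}{M_w}\Big)y_{w,i}-b_{w,i}\Big)\ge0,
\end{equation}
and we put $\rho_i^0=u_i^0$. With $w$ now ranging over all windows, set
\begin{align}
 f&=\sum_{t<T}\sum_iu_i^tF_t(p_i)+\sum_{w,i}b_{w,i}F_w(p_i),\label{eq:f}\\
 \nu&=(\deg o)\,\delta_o+\sum_{t\le T}\sum_i\rho_i^t\Phi_t(p_i)+\sum_{w,i}b_{w,i}U_w.\label{eq:nu}
\end{align}
Since $\partial F_t(q)=\Phi_t(q)-\Phi_{t+1}(q)$ and $\partial F_w(q)=U_w-\Phi_{t+1}(q)$, we have $\nu=m\delta_o+\partial f$. A horizontal edge $e$ of level $t$ receives amplitude
\[
 a_e=\max_{w:\,e\subseteq B_w}\min\big(1,(M_w/\tau_t-1)_+\big).
\]
The normaliser is $Q(\mu)=X(f,a)$ in part (a) and $Q(\mu)=X(f)$ in part (b). Splitting an atom splits all its weights proportionally, so $f$ and $a$ depend only on $\mu$.

\subsubsection{The Output Is a Bag}
Call a window of level $t$, and its box, \emph{live} if $M_w>0$, \emph{stocked} if $M_w\ge\tau_t$ and \emph{full} if $M_w\ge2\tau_t$. Every horizontal edge in a full box has amplitude $1$, and every edge of positive amplitude lies in a stocked box. We record two facts.
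\begin{itemize}
\item[(F1)] If $t<T$ and $u_i^t>0$, then $\varphi_w(p_i)>0$ for some full $w$ of level $t$.
\item[(F2)] If $w$ is live and has level $t<T-1$, then the parents of all vertices of $B_w$ lie in one full box.
\end{itemize}
The first is immediate from the definition of $u_i^t$. For the second, choose $i$ with $y_{w,i}>0$, apply (F1) at level $t+1$, and use~\eqref{eq:nest}.

A non-zero term of level $t$ in~\eqref{eq:f} has $u_i^{t+1}>0$. By (F1) and (H), it uses only horizontal edges of amplitude $1$. By (F2), if $a_e>0$ then the upper edge of $z_e$ has amplitude $1$. So for any $\theta$, including $\theta=0$, the flow $\tilde f=f+\sum a_e\theta_ez_e$ vanishes on horizontal edges of amplitude $0$.

We check the hypothesis of Lemma~\ref{lem:flow}(c) for $\tilde f$. We have $\nu\ge0$ and $\nu(o)\ge\deg o$. A vertex $v$ in a stocked box has $\nu(v)\ge\beta_t\tau_t/|B_w|=D$. Now let $v\ne o$ lie in no stocked box. Its horizontal edges carry no flow. None of its proper descendants lies in a live box, since repeated use of (F2) would put $v$ in a full box. Thus each proper descendant has no horizontal flow, and has zero $\nu$-mass by (F1),~\eqref{eq:supp} and~\eqref{eq:nu}. Working upwards from level $0$, conservation of flow shows that all tree edges below $v$ carry no flow. Only the edge from $v$ to its parent remains, so $X(\tilde f)$ is a bag.

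\subsubsection{The Error}
We transport $m\mu$ to $\nu$ term by term. The mass that reaches level $0$ is at most $m$ and moves at most $Cr$. By~\eqref{eq:stay}, the mass that stays at level $t+1$ is at most $2\tau_t$ for each window of level $t$, hence at most $2DN_t/\beta_t$ in all, and it moves at most $Cs_t$. The spare mass at level $t$ is at most $DN_t$ and moves at most $CS_t$. The mass $\deg o\le N_{T-1}$ moves at most $\sqrt k$. Also, the total length of the edges is at most $C\sum_tN_tS_t$. Lemma~\ref{lem:flow}(a) and~\eqref{eq:count} give
\begin{align*}
 \|X(\tilde f)-m\mu\|&\le Cmr+C\sum_{t<T}N_tS_t\\
 &\le Cmr+CAmr\sum_{t\ge0}\frac{(t+1)^2}{4^{(k-1)t}}+CT(AT^2)^{k+1}.
\end{align*}
As $k\ge2$, the series converges and $mr\ge\sqrt m$. The right side is therefore $O_{k,R,A}(mr)$, and dividing by $m$ gives the error bound.

\subsubsection{Moving One Atom}
Suppose that $p_1$ moves to $p_1'$, where $\ell=|p_1-p'_1|\le r$, and that $p_i'=p_i$ for $i\ne1$. Put $\omega=u_1\ell$, and mark the new quantities with primes. We first bound the change in the weights. Let $Y_t=\sum_{w,i}|y_{w,i}-y'_{w,i}|$, summed over windows of level $t$. Since $u_1^{t+1}\le u_1$,
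\[
 Y_t\le\sum_i\big|u_i^{t+1}-(u_i^{t+1})'\big|+C_1\omega/S_t
\]
for a constant $C_1$ depending only on $k$. The radial retraction $y\mapsto\min(1,\tau/\|y\|_1)\,y$ is $2$-Lipschitz, as it is in every normed space. Hence $y\mapsto(1-\tau/\|y\|_1)_+\,y$ is $3$-Lipschitz. Applying these maps to the vectors $(y_{w,i})_i$ gives, at level $t$,
\begin{equation}\label{eq:weights}
\begin{gathered}
 \sum_i|u_i^t-(u_i^t)'|\le3Y_t,\qquad \sum_{w,i}|b_{w,i}-b'_{w,i}|\le2\beta_tY_t,\\
 \sum_w|M_w-M'_w|\le Y_t.
\end{gathered}
\end{equation}
So $Y_t\le3Y_{t+1}+C_1\omega/S_t$, with $Y_T=0$. As $S_{t+1}\ge4S_t$, downward induction yields
\begin{equation}\label{eq:Y}
 Y_t\le4C_1\omega/S_t.
\end{equation}

Let $f^\circ$ be the flow~\eqref{eq:f} with the old weights and the new positions. By (F1) and (H) it is well defined, and its horizontal edges have old amplitude $1$. By~\eqref{eq:weights} and~\eqref{eq:Y},
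\begin{equation}\label{eq:realloc}
 \cost(f'-f^\circ)\le C\sum_{t<T}(Y_ts_t+\beta_tY_tS_t)\le C\omega\sum_t\beta_t\le C\omega/A.
\end{equation}
A box of level $t$ contains at most $D|B_w|=\beta_t\tau_t$ horizontal edges, so
\begin{equation}\label{eq:amp}
 \sum_e|a_e-a'_e|\cost(z_e)\le\sum_{t<T}\beta_t\tau_t\cdot\frac{Y_t}{\tau_t}\cdot CS_t\le C\omega/A.
\end{equation}

\emph{Part (a).} We have $\partial(f^\circ-f)=\sum_{t<T}\rho_1^t\big(\Phi_t(p'_1)-\Phi_t(p_1)\big)$. Suppose that $\rho_1^t>0$, so that $u_1^t>0$. By (F1) and~\eqref{eq:supp}, the supports of $\Phi_t(p_1)$ and $\Phi_t(p'_1)$ lie in one full box. Their union has width at most $(R+2)s_t\le3Rs_t$ in each coordinate, so its points are pairwise joined by edges of amplitude $1$. An optimal transport from $\Phi_t(p_1)$ to $\Phi_t(p_1')$ is therefore a flow $g_t$ on such edges, and $\cost(g_t)\le(1+2k/R)\ell$ by~\eqref{eq:phi}. Put
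\[
 g=f'-f^\circ+\sum_{t<T}\rho_1^tg_t.
\]
Then $f'-f-g=f^\circ-f-\sum\rho_1^tg_t$ is a cycle whose horizontal edges have amplitude $1$. Subtracting multiples of the corresponding $z_e$ clears its horizontal edges level by level from the bottom, since each upper edge introduced also has amplitude $1$. What remains is a cycle on a tree, and so is zero. Thus Lemma~\ref{lem:dither} applies. Using $\sum_t\rho_1^t\le u_1$,~\eqref{eq:realloc} and~\eqref{eq:amp}, we obtain a coupling with
\[
 \|X(f,a)-X(f',a')\|\le(1+2k/R+C/A)\,\omega.
\]
Choosing first $R$ and then $A$ makes the factor at most $1+\gamma$.

\emph{Part (b).} Take $R=1$ and $A=4$. By the first bound in~\eqref{eq:phi}, the coefficients of the walks in $F_t(p_1)$, and those in $F_w(p_1)$, change by at most $C\ell/s_t$ in total. These flows therefore change at cost at most $C\ell$ and $C\ell/\beta_t$ respectively. At each level $u_1^t\le u_1$ and $\sum_wb_{w,1}\le\beta_tu_1$, so $\cost(f^\circ-f)\le CT\omega$. With~\eqref{eq:realloc} and Lemma~\ref{lem:flow}(a), this gives $\|X(f)-X(f')\|\le CT\omega$.

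\subsubsection{The Stretch}
Given documents $x,x'$, split $\mu_x$ into atoms according to an optimal transport to $\mu_{x'}$. Move the atoms one at a time along straight lines, in steps of length at most $r$. There are finitely many steps, and their values of $\omega$ sum to $(m-\deg o)\,d_W(x,x')$. Each coupling is a translation of $\theta$ modulo $1$, so the couplings compose. Summing the bounds and dividing by $m$ gives stretch $1+\gamma$ in (a) and $CT=O_k(\log m)$ in (b).\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Projecting the outputs onto the first two coordinates increases neither stretch nor error, so we take $k=2$. After scaling by $h$, the vocabulary is $\mathcal V=\{0,\dots,h-1\}^2$ and the error is $h^{-2}$. We may assume $L\le h$, as otherwise there is nothing to prove. Let $o=(0,0)$, and for $v\in\mathcal V$ put
\[
 \Gamma_v(p)=-\tfrac12\ln(1+|p-v|^2),\qquad H_v(x)=\int\Gamma_v\,d\mu_{Q(x)}.
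\]
We have $|\nabla\Gamma_v|\le\frac12$, and the Hessian of $\Gamma_v$ has operator norm at most $1$.

Let $J=\lfloor n/h^2\rfloor\ge n/(2h^2)$. Form a random bag $b$ of $n-1$ words by giving each $v\ne o$ an independent uniform count in $\{0,\dots,J-1\}$ and filling the remaining places with $o$. Write $b+v$ for $b$ with one more copy of $v$. We estimate
\[
 \Psi=\frac n{h^2}\sum_{v\in\mathcal V}\big(H_v(b+v)-H_v(b+o)\big)
\]
from both sides, using the same public coins in every term.

\subsubsection{Accuracy Gives $\mathbb E\Psi\ge\ln h-4$}
Fix $v\ne o$ and condition on the counts of all words other than $v$ and $o$. Let $x_j$ be the resulting $n$-word document with $j$ copies of $v$. If $b$ has $j$ copies of $v$, then $b+o=x_j$ and $b+v=x_{j+1}$. The average over $j$ of $H_v(b+v)-H_v(b+o)$ therefore telescopes to $(H_v(x_J)-H_v(x_0))/J$.

For each $x$, the mean of $H_v(x)$ over the coins is within $\frac12h^{-2}$ of $\int\Gamma_v\,d\mu_x$. Since $\mu_{x_J}-\mu_{x_0}=\frac Jn(\delta_v-\delta_o)$, we get
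\[
 n\,\mathbb E\big[H_v(b+v)-H_v(b+o)\big]\ge\Gamma_v(v)-\Gamma_v(o)-\frac n{Jh^2}\ge\tfrac12\ln(1+|v|^2)-2.
\]
This also holds for $v=o$. Now $\frac12\ln(1+|v|^2)\ge\ln(1+v_1)-\frac12\ln2$, and the average of $\ln(1+v_1)$ over $\mathcal V$ is $\frac1h\ln h!\ge\ln h-1$. Hence $\mathbb E\Psi\ge\ln h-4$.

\subsubsection{Stretch Gives $\Psi\le17L$}
Fix $b$ and the coins. Put $\lambda=mL/n$ and $\sigma=2h\lambda$. The bags $Q(b+v)$ and $Q(b+v')$ have a matching of cost at most $\lambda|v-v'|$. We may therefore list $Q(b+o)$ as $p_1,\dots,p_m$, and each $Q(b+v)$ as $q_1(v),\dots,q_m(v)$, so that $q_i(o)=p_i$ and $\sum_i|q_i(v)-p_i|\le\sigma$. For a vector field $\psi$ on the plane define the linear functional
\[
 I_v(\psi)=\sum_i\psi(p_i)\cdot(q_i(v)-p_i).
\]
Taylor's theorem gives
\begin{equation}\label{eq:taylor}
 m\big(H_v(b+v)-H_v(b+o)\big)\le I_v(\nabla\Gamma_v)+\sigma^2/2.
\end{equation}

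The listings at neighbouring grid points need not agree with a cheapest matching between them. We claim that this matters only to second order: if $|v-v'|=1$, then
\begin{equation}\label{eq:edge}
 |I_v(\psi)-I_{v'}(\psi)|\le\lambda\sup|\psi|+9\sigma^2\Lip(\psi).
\end{equation}
Choose a permutation $\pi$ with $\sum_i|q_i(v)-q_{\pi(i)}(v')|\le\lambda$, and write
\begin{align*}
 I_v(\psi)-I_{v'}(\psi)={}&\sum_i\psi(p_i)\cdot\big(q_i(v)-q_{\pi(i)}(v')\big)\\
 &+\sum_i\psi(p_i)\cdot\big(q_{\pi(i)}(v')-q_i(v')\big).
\end{align*}
The first sum has absolute value at most $\lambda\sup|\psi|$. By the triangle inequality, both $\sum_i|q_{\pi(i)}(v')-q_i(v')|$ and $\sum_i|p_{\pi(i)}-p_i|$ are at most $\lambda+2\sigma\le3\sigma$. Over each cycle of $\pi$ the vectors $q_{\pi(i)}(v')-q_i(v')$ sum to zero. In the second sum we may thus replace $\psi(p_i)$ by $\psi(p_i)-\psi(p_{i_0})$, where $i_0$ is a fixed index in the cycle containing $i$. This difference has length at most $3\sigma\Lip(\psi)$, which proves~\eqref{eq:edge}.

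Let $\psi_v=(\partial_1\Gamma_v,0)$ be the horizontal part of $\nabla\Gamma_v$. The sum of a non-negative unimodal function over the integers is at most its maximum plus its integral. So for all real $c,d$,
\[
 \sum_{j\in\mathbb Z}\frac{|c|}{1+c^2+(d-j)^2}\le\frac12+\int_{\mathbb R}\frac{ds}{1+s^2}<4.
\]
Consequently $\sum_v|\psi_v(p)|\le4$ at every point $p$ when $v$ ranges over one column of $\mathcal V$.

Join $o$ to each $v$ by the grid path that runs along the bottom row and then up the column of $v$. For an edge $e$ on these paths, oriented away from $o$, let $\psi_e$ be the sum of $\psi_v$ over those $v$ whose path uses $e$. Since $I_o=0$,
\[
 \sum_vI_v(\psi_v)=\sum_e\big(I_{e^+}(\psi_e)-I_{e^-}(\psi_e)\big).
\]
There are fewer than $h^2$ vertical edges, each with $\sup|\psi_e|\le4$, and fewer than $h$ horizontal edges, each with $\sup|\psi_e|\le4h$. Each path has at most $2h$ edges and $\Lip(\psi_v)\le1$, so $\sum_e\Lip(\psi_e)\le2h^3$. By~\eqref{eq:edge},
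\[
 \sum_vI_v(\psi_v)\le8h^2\lambda+18h^3\sigma^2.
\]
Exchanging rows and columns gives the same bound for the vertical parts $(0,\partial_2\Gamma_v)$. Adding the two bounds and using~\eqref{eq:taylor},
\[
 \Psi\le\frac n{mh^2}\big(16h^2\lambda+37h^3\sigma^2\big)=16L+\frac{148h^3mL^2}n\le17L,
\]
where the last step uses $L\le h$ and $n\ge150h^4m$. Together the two estimates give $17L\ge\ln h-4$.\qed

\section{Proofs Omitted from Section 5}\label{app:opt}

We use the following consequence of~\cite[Theorem~6.3]{BSV}, after changing the ground norm from $\ell_\infty$ to $\ell_2$. For $\epsilon\ge1$, any mechanism from probability measures on $[0,1]^k$ to such measures which satisfies~\eqref{eq:di} for the $1$-Wasserstein distance has worst-case expected error at least $c_k\epsilon^{-1/(k+1)}$, where $c_k>0$.

Let $\mathcal V=s\mathbb Z^k\cap[0,1]^k$, with $1/s$ an integer. Let $M$ be an $\epsilon$-document-indistinguishable mechanism on documents over $\mathcal V$, with outputs over $\mathcal V$ and expected error at most $\eta$. By~\eqref{eq:di}, the law $M(x)$ depends only on $\mu_x$ and is uniformly continuous in total variation. So $M$ extends to all distributions on $\mathcal V$ with the same privacy and error.

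Multilinear interpolation maps measures on the cube to distributions on $\mathcal V$ and moves them by at most $\sqrt k\,s$. It is $\sqrt k$-Lipschitz, as is seen by coupling each coordinate monotonically. Composing it with $M$ and applying the quoted bound gives
\[
 \eta\ge c_k(\sqrt k\,\epsilon)^{-1/(k+1)}-\sqrt k\,s.
\]
Thus the rate in Theorem~\ref{thm:mech} is optimal once $s$ is below a sufficiently small multiple, depending on $k$, of $\epsilon^{-1/(k+1)}$.

\end{document}
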